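# Exact Stepsize Conditions for the Normalized Method for the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method with prescribed step lengths $\tau_n$ for consistent split common fixed point problems in Hilbert spaces. It converges weakly to a solution for all demicontractive mappings with the demiclosedness property, continuous or not, if and only if $\{\tau_n\}$ is square summable and not summable. This condition is already necessary for convergence from every starting point on any one linear equation whose operator is compact and of infinite rank. For split feasibility problems with affine sets, however, nonsummable step lengths of order $O(n^{-1/4})$ suffice when the associated operator has absolutely continuous spectrum. If that spectrum also contains an interval $[0,\beta]$, no nonincreasing upper bound of larger order suffices. With independent uniform random factors in the steps, the order $O(n^{-1/4})$ suffices almost surely for each affine problem and starting point.

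## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $U:H_1\to H_1$ and $T:H_2\to H_2$ have fixed point sets $F(U)$ and $F(T)$. The split common fixed point problem asks for a point $x$ with

$$x\in F(U),\qquad Ax\in F(T). \tag{P1}$$

Metric projections $U$ and $T$ give the split feasibility problem. All problems in this paper are consistent, that is, the solution set $S$ is nonempty.

For firmly quasi-nonexpansive mappings, Censor and Segal [1] introduced the iteration

$$x_{n+1}=U[x_n-\gamma A^*(I-T)Ax_n],\qquad 0<\gamma<2/\|A\|^2. \tag{1}$$

Moudafi [2] treated demicontractive mappings by a relaxed version of (1). Later work removed a continuity assumption from a cyclic variant [3], avoided the use of $\|A\|$ [4], and widened the range of the parameters [5]. In these results the parameters depend on the demicontractivity constants.

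Wang [6] considered instead

$$x_{n+1}=x_n-\rho_nWx_n,\qquad W=(I-U)+A^*(I-T)A, \tag{2}$$

and Wang and Xu [7] combined it with the stepsize

$$\rho_n=\frac{\tau_n}{\|Wx_n\|},\qquad \tau_n>0. \tag{3}$$

We call (2)–(3) the *normalized method*. It uses no constant of the problem. If $Wx_n=0$, the method stops and the sequence is continued as a constant. Under the condition

$$\sum_{n=0}^\infty\tau_n=\infty,\qquad \sum_{n=0}^\infty\tau_n^2<\infty, \tag{4}$$

weak convergence was proved in [7] for nonexpansive mappings. Cui, Ceng, and Wang [8, Theorem 9] extended it to Lipschitz continuous demicontractive mappings with the demiclosedness property.

We improve the theorem of [8] in three ways.

1. No continuity is needed, and demicontractivity can be weakened (Theorem 7).
2. Condition (4) is necessary as well as sufficient. It is forced by convergence from all starting points on a single equation $Ax=f$, for any compact $A$ of infinite rank (Theorems 9 and 10).
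3. For projections onto affine sets, square summability can be replaced by $\tau_n=O(n^{-1/4})$ if the linear part of $W$ has absolutely continuous spectrum, or almost surely if the steps are randomized (Theorem 13). In the first case this upper bound is optimal when the spectrum contains an interval $[0,\beta]$ (Corollary 15).

The first result adapts Bruck's demipositivity argument [9] and the analysis of normalized subgradient steps by Alber, Iusem, and Solodov [10]; see [11] for Euler schemes with monotone operators. The second and third results are our main contribution, and we know of no earlier versions of them. The nearest study of the linear dynamics known to us is [12], which treats constant step lengths on finite-dimensional quadratics.

## 2. Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $P_C$ for the metric projection onto $C$. Logarithms are to base $2$, and $\log^+\rho=\log\max(1,\rho)$. In the next two definitions, $V$ is a self-mapping of a Hilbert space with $F(V)\ne\emptyset$.

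**Definition 1.** The mapping $V$ is *demicontractive* if, for some $k<1$, one has $\|Vx-z\|^2\le\|x-z\|^2+k\|x-Vx\|^2$ for all $x$ and all $z\in F(V)$. Equivalently,

$$\langle x-Vx,x-z\rangle\ge\frac{1-k}{2}\|x-Vx\|^2. \tag{5}$$

It has the *demiclosedness property* if $y_n\rightharpoonup y$ and $y_n-Vy_n\to0$ imply $y\in F(V)$.

The following notion is modeled on demipositivity [9].

**Definition 2.** The mapping $V$ is *admissible* if it is bounded on bounded sets and, for each $z\in F(V)$,

(i) $\langle x-Vx,x-z\rangle\ge0$ for all $x$;

(ii) $y_n\rightharpoonup y$ and $\langle y_n-Vy_n,y_n-z\rangle\to0$ imply $y\in F(V)$.

**Lemma 3.** *Every demicontractive mapping with the demiclosedness property is admissible.*

*Proof.* Inequality (5) gives (i) and the bound $\|x-Vx\|\le2\|x-z\|/(1-k)$. Together with demiclosedness, it gives (ii). □

In particular, metric projections are admissible. The mapping $Vx=x-x/\|x\|$, with $V0=0$, is admissible but neither continuous nor demicontractive.

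**Lemma 4** (Opial [13]). *Let $S$ be a nonempty subset of a Hilbert space. If $\lim_n\|x_n-z\|$ exists for each $z\in S$ and every weak subsequential limit of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Definition 5.** Problem (P1) is *affine* if $U=P_C$ and $T=P_Q$ for closed affine subspaces $C$ and $Q$. Its *associated operator* is

$$B=P_{(C-C)^\perp}+A^*P_{(Q-Q)^\perp}A. \tag{6}$$

The operator $B$ is self-adjoint and positive semidefinite. For $z\in S$ we have $Wx=B(x-z)$ and $S=z+\ker B$. The equation $Ax=f$ is the case $C=H_1$, $Q=\{f\}$, with $B=A^*A$. After a translation that puts $0$ in $S$, iteration (2) reads

$$x_n=p_n(B)x_0,\qquad p_n(\lambda)=\prod_{i<n}(1-\rho_i\lambda). \tag{7}$$

Multiplying $B$ by a positive number does not change the iterates of the normalized method. We denote by $E(J)$ the spectral projection of $B$ for a Borel set $J$. We call $B$ *absolutely continuous* if the measure $\|E(\cdot)x\|^2$ has a Lebesgue density for every $x\perp\ker B$.

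## 3. The Case of Mappings without Continuity

**Lemma 6.** *Let $U$ and $T$ be admissible, fix $z\in S$, and put $g(x)=\langle Wx,x-z\rangle$. Then:*

(i) *$W$ is bounded on bounded sets and $g\ge0$;*

(ii) *$y_n\rightharpoonup y$ and $g(y_n)\to0$ imply $y\in S$;*

(iii) *$S=W^{-1}(0)=g^{-1}(0)$.*

*Proof.* Boundedness is inherited from $U$ and $T$. Both terms of

$$g(x)=\langle x-Ux,x-z\rangle+\langle Ax-TAx,Ax-Az\rangle$$

are nonnegative, which gives (i). In (ii), both terms tend to zero and $Ay_n\rightharpoonup Ay$, so $y\in F(U)$ and $Ay\in F(T)$. Finally, $S\subseteq W^{-1}(0)\subseteq g^{-1}(0)$, and (ii) for constant sequences gives $g^{-1}(0)\subseteq S$. □

**Theorem 7.** *Let $U$ and $T$ be admissible and let (4) hold. Then the normalized method converges weakly to a solution of* (P1) *from every starting point.*

*Proof.* By Lemma 6(iii), we may assume that the method does not stop. For $z\in S$ and the corresponding $g$,

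$$\|x_{n+1}-z\|^2=\|x_n-z\|^2-2\rho_ng(x_n)+\tau_n^2. \tag{8}$$

Thus $\|x_n-z\|^2+\sum_{i\ge n}\tau_i^2$ is nonincreasing, $\lim_n\|x_n-z\|$ exists, and $\sum_n\rho_ng(x_n)<\infty$. Since $\{Wx_n\}$ is bounded, also $\sum_n\tau_ng(x_n)<\infty$.

The positive numbers $\varepsilon_n=(\sum_{i\ge n}\tau_ig(x_i))^{1/2}$ tend to zero. Because $\sum_i\tau_i=\infty$, there is a first index $m(n)\ge n$ with $g(x_{m(n)})\le\varepsilon_n$. Then

$$\|x_{m(n)}-x_n\|\le\sum_{i=n}^{m(n)-1}\tau_i\le\frac1{\varepsilon_n}\sum_{i\ge n}\tau_ig(x_i)=\varepsilon_n.$$

If $x_{n_k}\rightharpoonup y$, it follows that $x_{m(n_k)}\rightharpoonup y$ and $g(x_{m(n_k)})\to0$. Hence $y\in S$ by Lemma 6, and Lemma 4 applies. □

## 4. Necessity of the Stepsize Condition

In (7), the stepsize $1/\lambda$ annihilates the component with eigenvalue $\lambda$, as in the classical Richardson iteration. We shall construct a starting point for which every step of the normalized method is of this kind. When the eigenvalues are far apart, only their order matters, so we first solve a problem about finite orders.

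Put $s_n=\tau_n^2$. Let $[m,M)$ be a finite, possibly empty, interval of nonnegative integers, equipped with a linear order $\prec$. For $n\le j$ in this interval, call $j$ *visible from $n$* if $j\prec i$ whenever $n\le i<j$. In particular, $n$ is visible from itself. Nothing is visible from $M$. Define weights by the backward recursion

$$t_n=s_n-\sum\{t_j:\ j\text{ is visible from }n+1,\ n\prec j\}. \tag{9}$$

The ordered interval is a *pattern* if all its weights are positive. For a pattern $P$, let $b_n(P)$ be the total weight of the indices visible from $n$. Its *cost* is $b(P)=b_m(P)$. The empty pattern has cost $0$, and the pattern $\{m\}$ has cost $s_m$.

We use two operations.

*Concatenation.* Given patterns $P$ on $[m,l)$ and $P'$ on $[l,M)$, place every element of $P'$ below every element of $P$. The weights do not change, and the resulting pattern $PP'$ satisfies

$$b_n(PP')=b_n(P)+b(P'),\qquad m\le n\le l. \tag{10}$$

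*Rooting.* Given a pattern $P$ on $[m+1,M)$ with $b(P)<s_m$, add $m$ as the least element. The result is a pattern of cost $t_m=s_m-b(P)$, and $b_n$ is unchanged for $n>m$.

**Lemma 8.** *Suppose that $s_n\to0$ and $\sum_ns_n=\infty$.*

(i) *For each $m$, the costs of the patterns starting at $m$ are dense in $[0,\infty)$.*

(ii) *For $m\le q$ and $\varepsilon>0$, there is a pattern on some $[m,M)$, $M\ge q$, with $b_m<\varepsilon$ and $b_q>\sum_{i=m}^{q-1}s_i-\varepsilon$.*

*Proof.* (i) Let $d_m(y)$ be the distance from $y\ge0$ to the set of these costs. We claim that

$$d_m(y)\le d_{m+1}(|y-s_m|).$$

Let $b$ be the cost of a pattern starting at $m+1$. If $y\ge s_m$, concatenation with $\{m\}$ gives the cost $s_m+b$. If $y<s_m$ and $b<s_m$, rooting gives the cost $s_m-b$. If $y<s_m\le b$, take the cost $0$. In each case the new cost is within $\big|b-|y-s_m|\big|$ of $y$, which proves the claim.

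Set $y_m=y$ and $y_{n+1}=|y_n-s_n|$. Then $d_m(y)\le d_n(y_n)\le y_n$ for all $n\ge m$. Since $\sum_ns_n=\infty$, we have $y_n<s_n$ infinitely often. Hence $d_m(y)=0$.

(ii) We use downward induction on $m$. For $m=q$, take the empty pattern. For $m<q$, fix $0<\eta<\min(s_m,\varepsilon/3)$ and let $P$ be a pattern given by the assertion for $m+1$ and $\eta$. By (i), there is a pattern $P'$, starting where $P$ ends, such that

$$s_m-\eta<b(P)+b(P')<s_m.$$

Root $PP'$ at $m$. The cost is less than $\eta$. Since $b(P')>s_m-2\eta$, formula (10) gives $b_q>\sum_{i=m}^{q-1}s_i-3\eta$. □

By (8), we always have $\|x_n-z\|^2\le\|x_0-z\|^2+\sum_{i<n}\tau_i^2$. The next theorem shows that affine problems attain this growth.

**Theorem 9.** *Consider an affine problem whose operator $B$ has positive eigenvalues tending to zero, and let $z\in S$. If $\tau_n\to0$ and $\sum_n\tau_n^2=\infty$, then for some starting point the normalized method satisfies*

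$$\limsup_{n\to\infty}\frac{\|x_n-z\|^2}{\sum_{i<n}\tau_i^2}=1. \tag{11}$$

*Proof.* We may take $z=0$.

*Step 1: reduction to a linear system.* Let $\lambda_0,\lambda_1,\dots$ be distinct positive eigenvalues, to be chosen below, with orthonormal eigenvectors $e_j$. For $n\le j$, put

$$\pi_{nj}=\prod_{i=n}^{j-1}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)^{-2},\qquad \kappa_{nj}=\Big(\frac{\lambda_j}{\lambda_n}\Big)^2\pi_{nj}.$$

Thus $\pi_{nn}=\kappa_{nn}=1$. Suppose that numbers $u_j\ge0$ satisfy

$$\sum_{j\ge n}\kappa_{nj}u_j=s_n\quad(n\ge0),\qquad \sum_{j\ge0}\pi_{0j}u_j<\infty. \tag{12}$$

Let $x_0=\sum_j(\pi_{0j}u_j)^{1/2}e_j$ and run (2) with $\rho_n=1/\lambda_n$. The square of the $j$th coordinate of $x_n$ is $0$ for $j<n$ and $\pi_{nj}u_j$ for $j\ge n$. By (12), $\rho_n\|Bx_n\|=\tau_n$. So $\{x_n\}$ is generated by the normalized method, and

$$\|x_n\|^2=\sum_{j\ge n}\pi_{nj}u_j. \tag{13}$$

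*Step 2: finite blocks.* Put $m_0=0$. Given $m_k$, choose $q_k>m_k$ with $\sum_{i<m_k}s_i\le2^{-k}\sum_{i<q_k}s_i$. Lemma 8(ii), applied to $m_k$, $q_k$, and $\varepsilon=2^{-k}$, gives a pattern on an interval $I_k=[m_k,m_{k+1})$.

Suppose that $\lambda_j/\lambda_i\ge R$ whenever $i\prec j$ in $I_k$, and let $R\to\infty$. The following limits are uniform over all such choices of eigenvalues. For $n\le j$ in $I_k$, the number $\pi_{nj}$ tends to $1$ if $j$ is visible from $n$, and to $0$ otherwise. For $n<j$, the number

$$\kappa_{nj}=(\lambda_n/\lambda_j-1)^{-2}\pi_{n+1,j}$$

tends to $1$ if $j$ is visible from $n+1$ and $n\prec j$, and to $0$ otherwise. Hence the system

$$\sum_{j\in I_k,\ j\ge n}\kappa_{nj}u_j=s_n-r_n\qquad(n\in I_k), \tag{14}$$

which is triangular with unit diagonal, tends to (9) as $R\to\infty$ and all $r_n\to0$.

Consequently there are $R_k\ge2$ and $\delta_k>0$, depending only on the pattern, with the following property. If $R\ge R_k$ and $0\le r_n\le\delta_k$ for all $n\in I_k$, then the solution of (14) is positive and

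$$\sum_{j\in I_k}\pi_{m_kj}u_j\le2^{-k},\qquad \sum_{j\in I_k,\ j\ge q_k}\pi_{q_kj}u_j\ge\sum_{i=m_k}^{q_k-1}s_i-2^{-k}. \tag{15}$$

Positivity and (14) also give $u_j\le s_j$.

*Step 3: choice of the eigenvalues.* Choose the eigenvalues block by block, with ratios at least $R_k$ in $I_k$ as above. For $k\ge1$, take those of $I_k$ smaller than all earlier ones, and so small that for every $n<m_k$

$$\pi_{nj}\le2\pi_{m_kj}\quad(j\in I_k),\qquad \sum_{j\in I_k}\kappa_{nj}s_j\le2^{-k}\min_{l<k}\delta_l. \tag{16}$$

This is possible because $\pi_{m_kj}\le4^{|I_k|}$, while $\pi_{nj}/\pi_{m_kj}\to1$ and $\lambda_j/\lambda_n\to0$ as $\lambda_j\to0$.

*Step 4: solution of (12).* Fix $K$ and set $u_j=0$ for $j\ge m_{K+1}$. Solve (14) for $k=K,K-1,\dots,0$ in turn, with

$$r_n=\sum_{j\ge m_{k+1}}\kappa_{nj}u_j\qquad(n\in I_k).$$

At each stage the values already found lie in $[0,s_j]$, so (16) gives $0\le r_n\le\delta_k$ and Step 2 applies. We obtain numbers $0\le u_j\le s_j$ that satisfy the equations in (12) for $n<m_{K+1}$ and (15) for $k\le K$.

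Let $K\to\infty$ along a subsequence on which every $u_j$ converges. By (16), $\sum_{j\ge n}\kappa_{nj}s_j<\infty$ for each $n$. Dominated convergence shows that the limit satisfies all the equations in (12). It also satisfies (15) for every $k$, and therefore $\sum_j\pi_{0j}u_j\le2\sum_k2^{-k}<\infty$.

Finally, (13) and (15) give

$$\|x_{q_k}\|^2\ge(1-2^{-k})\sum_{i<q_k}s_i-2^{-k}.$$

Together with the upper bound from (8), this proves (11). □

**Theorem 10.** *Fix a compact linear operator $A_0$ of infinite rank between Hilbert spaces and a point $f$ in its range. For a positive sequence $\{\tau_n\}$, the following are equivalent.*

(i) *Condition (4) holds.*

(ii) *For every problem* (P1) *with admissible $U$ and $T$, the normalized method converges weakly to a solution from every starting point.*

(iii) *The same holds for every problem* (P1) *in which $U$ and $T$ are demicontractive and have the demiclosedness property.*

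(iv) *The same holds for the single problem $A=A_0$, $U=I$, $T=P_{\{f\}}$.*

*Proof.* Theorem 7 and Lemma 3 give (i)⇒(ii)⇒(iii), and (iv) is a special case of (iii).

Assume (iv). The operator $B=A_0^*A_0$ has positive eigenvalues tending to zero. Let $e$ be a unit eigenvector for one of them and let $z\in S$. From $x_0=z+a_0e$ we get $x_n=z+a_ne$, where $a_{n+1}=a_n-\tau_n\operatorname{sgn}a_n$. By (iv), $a_n\to0$ for every $a_0$, so $\sum_n\tau_n=\infty$.

Now choose $a_0\ne0$ outside the countable set of finite sums $\sum_i\pm\tau_i$. Then no $a_n$ vanishes, and $\tau_n=|a_{n+1}-a_n|\to0$. Weakly convergent sequences are bounded, so Theorem 9 forces $\sum_n\tau_n^2<\infty$. □

*Remark 11.* For the Lipschitz continuous nonlinear mappings of [8], square summability is needed even in the plane. Suppose that $\sum_n\tau_n^2=\infty$, and put

$$R_n=\Big(1+\frac12\sum_{i<n}\tau_i^2\Big)^{1/2},\qquad c_k=2^{-k-1}\min_{n\le k}\min\Big(1,\frac{\tau_n}{8R_n}\Big).$$

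The function $\alpha(r)=\sum_kc_k\max(0,1-r/R_k)$ is Lipschitz and nonincreasing. It satisfies $0<\alpha\le1$, $\alpha(R_n)\le\tau_n/(8R_n)$, and $r|\alpha'(r)|\le1$ almost everywhere.

Let $J$ be the rotation of $\mathbb R^2$ by a right angle. Take $A=T=I$ and $Ux=x-\alpha^2x-\alpha Jx$, where $\alpha=\alpha(\|x\|)$. Then $U$ is Lipschitz continuous, $F(U)=\{0\}$, and (5) holds with $k=0$. If $\|x_0\|=1$, then (8) gives $\|x_n\|\le2R_n$ and

$$\|x_{n+1}\|^2\ge\|x_n\|^2-4\tau_nR_n\alpha(\|x_n\|)+\tau_n^2.$$

By induction, $\|x_n\|\ge R_n\to\infty$.

## 5. Larger Stepsizes for Affine Problems

The construction in Theorem 9 uses very large values of $\rho_n$. We now show that a bound on the averages of $\log^+\rho_n$ permits much longer steps, and we identify two settings in which this bound is automatic.

**Lemma 12.** *Consider an affine problem with $0\in S$ and $\|B\|=1$, and let $x_0\perp\ker B$. Suppose that $\sum_n\tau_n=\infty$, that $\tau_n=O(n^{-1/4})$, that the method does not stop, and that for some $D>0$*

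$$\sum_{i<n}\log^+\rho_i\le Dn\qquad(n\ge1). \tag{17}$$

*Then $x_n\rightharpoonup0$. If $\tau_n=o(n^{-1/4})$, then $x_n\to0$.*

*Proof.* All iterates are orthogonal to $\ker B$. Put $r_n=\|Bx_n\|$. Since $\langle Bx,x\rangle\ge\|Bx\|^2$, identity (8) gives

$$\|x_{n+1}\|^2\le\|x_n\|^2-\tau_n(2r_n-\tau_n).$$

Hence $\liminf_nr_n=0$. If $\rho_n\le2$, then $r_{n+1}\le r_n$. Otherwise $r_n<\tau_n/2$ and $r_{n+1}\le r_n+\tau_n<2\tau_n$. Thus $r_{n+1}\le\max(r_n,2\tau_n)$, and so $r_n\to0$.

Fix integers $n\ge1$ and $q\ge0$. For $k\ge q$, let $J_k=(2^{-k-1},2^{-k}]$, and let $i(k)$ be the last $i<n$ with $\rho_i>2^{k+1}$, if there is one. A step with $\rho_i\le2^{k+1}$ does not increase $\|E(J_k)x_i\|$. For $i=i(k)$ we have $|1-\rho_i\lambda|\le\rho_i\lambda$ on $J_k$. Therefore

$$\|E(J_k)x_n\|\le\begin{cases}\|E(J_k)\rho_{i(k)}Bx_{i(k)}\|&\text{if }i(k)\text{ exists},\\ \|E(J_k)x_0\|&\text{otherwise}.\end{cases}$$

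Let $i_1<\dots<i_h$ be the distinct values of $i(k)$. Summing squares, and grouping the intervals with the same $i(k)$, we get

$$\|E((0,2^{-q}])x_n\|^2\le\|E((0,2^{-q}])x_0\|^2+\sum_{l=1}^h\tau_{i_l}^2.$$

The index $i(k)$ is nonincreasing in $k$, so $i_l=i(k_l)$ with $k_1>\dots>k_h\ge q$. It follows that $\log\rho_{i_l}>q+h-l+1$. By (17),

$$D(i_l+1)\ge\sum_{j=1}^l(q+h-j+1)\ge q+\frac{lh}{2}.$$

Put $\sigma_q=\sup\{(i+1)^{1/2}\tau_i^2:\ i+1\ge q/D\}$. Then $\tau_{i_l}^2\le\sigma_q(2D/(lh))^{1/2}$. Since $\sum_{l\le h}l^{-1/2}\le2\sqrt h$,

$$\|E((0,2^{-q}])x_n\|^2\le\|E((0,2^{-q}])x_0\|^2+2\sqrt{2D}\,\sigma_q. \tag{18}$$

For $q=0$, this shows that $\{x_n\}$ is bounded. Its weak cluster points lie in both $\ker B$ and $(\ker B)^\perp$, so $x_n\rightharpoonup0$.

If $\tau_n=o(n^{-1/4})$, the right side of (18) tends to zero as $q\to\infty$. For each fixed $q$, we also have $\|E((2^{-q},1])x_n\|\le2^qr_n\to0$. Hence $x_n\to0$. □

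**Theorem 13.** *Consider an affine problem and fix $x_0$. Suppose that $\sum_n\tau_n=\infty$ and $\tau_n=O(n^{-1/4})$.*

(i) *If $B$ is absolutely continuous, the normalized method converges weakly to $P_Sx_0$.*

(ii) *Let $B$ be arbitrary, and let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed on $[1,2]$. With step lengths $\xi_n\tau_n$, the normalized method almost surely converges weakly to $P_Sx_0$.*

*In both cases the convergence is in norm if $\tau_n=o(n^{-1/4})$.*

*Proof.* We may assume that $P_Sx_0=0$, $x_0\ne0$, and $\|B\|=1$. If the method stops, it stops at $0$. Otherwise it suffices to verify (17).

Let $\mu=\|E(\cdot)x_0\|^2$. In case (i), let $\nu$ be normalized Lebesgue measure on a set $K\subseteq[0,1]$ of positive measure on which the density of $\mu$ is bounded away from zero. In case (ii), choose $\delta\in(0,1)$ with $\mu([\delta,1])>0$, and let $\nu$ be the normalized restriction of $\mu$ to $[\delta,1]$. In both cases $\mu\ge c\nu$ for some $c>0$. Put

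$$Y_i=\int\log\frac{\max(1,\rho_i)}{|1-\rho_i\lambda|}\,d\nu(\lambda).$$

Jensen's inequality, applied to $\|x_n\|^2\ge c\int p_n^2\,d\nu$, gives

$$\sum_{i<n}\log^+\rho_i\le\log\|x_n\|-\tfrac12\log c+\sum_{i<n}Y_i. \tag{19}$$

The step lengths are bounded, so $\|x_n\|=O(n)$. It remains to bound $\sum_{i<n}Y_i$ above by a multiple of $n$.

(i) The quotient defining $Y_i$ is at most $2$ if $\rho_i\le1/2$, and at most $2/|\lambda-1/\rho_i|$ otherwise. Therefore

$$Y_i\le1+\frac1{|K|}\int_{-1}^1\log\frac1{|t|}\,dt,$$

which is a finite constant.

(ii) Set $Y_i=0$ once the method has stopped. Otherwise, given $\xi_0,\dots,\xi_{i-1}$, we have $\rho_i=a\xi_i$ for a fixed $a>0$. For $\lambda\in[\delta,1]$, separating the cases $\rho_i\lambda\le1/2$ and $\rho_i\lambda>1/2$ gives

$$\frac{\max(1,\rho_i)}{|1-\rho_i\lambda|}\le\frac1\delta\max\Big(2,\frac4{|\xi_i-1/(a\lambda)|}\Big).$$

The integral over $\xi_i\in[1,2]$ of the square root of the right side is at most a constant $\Gamma\ge1$ that depends only on $\delta$. By Jensen's inequality and Fubini's theorem,

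$$\mathbb E\big[2^{Y_i/2}\mid\xi_0,\dots,\xi_{i-1}\big]\le\Gamma.$$

Iterating this bound and using Markov's inequality, we obtain

$$\mathbb P\Big(\sum_{i<n}Y_i>2n\log(2\Gamma)\Big)\le2^{-n}.$$

By the Borel–Cantelli lemma and (19), almost surely either the method stops or (17) holds for some finite $D$. □

Part (ii) is compatible with Theorem 9, because the starting point constructed there depends on the step lengths. We next show that the exponent $1/4$ in part (i) cannot be lowered.

**Theorem 14.** *Consider an affine problem for which the spectrum of $B$ contains an interval $[0,\beta]$, $\beta>0$. Let $\{\theta_n\}$ be positive and nonincreasing, with $\limsup_nn^{1/4}\theta_n=\infty$. Then there are a starting point and step lengths $0<\tau_n\le\theta_n$, with $\tau_n\to0$ and $\sum_n\tau_n=\infty$, for which the iterates are unbounded.*

*Proof.* Assume that $0\in S$ and $\|B\|=1$. Replacing $\theta_n$ by $\min(\theta_n,(n+1)^{-1/5})$, we may assume that $\theta_n\to0$. We construct $x_0$ and the numbers $\rho_i$ first, and define $\tau_i$ at the end.

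Suppose that $\rho_0,\dots,\rho_{m-1}>0$ and a vector $v=E([\delta,1])v$, with $0<\delta<1$, satisfy

$$\rho_i\|Bp_i(B)v\|<\theta_i\qquad(i<m). \tag{20}$$

*Claim.* For each $L\ge1$ there are $n>m$, numbers $\rho_m,\dots,\rho_{n-1}>0$, and a vector $w$ with compact spectral support in $(0,\delta)$, such that (20) holds with $(n,v+w)$ in place of $(m,v)$, and

$$\|w\|\le1/L,\qquad \|p_n(B)w\|\ge L.$$

To prove the claim, take $n$ large along a sequence on which $n^{1/4}\theta_n\to\infty$. Put

$$\eta=\theta_n/3,\qquad N=\lceil9L^2/\eta^2\rceil,\qquad n'=n-N,\qquad \omega_j=n^{-2}16^{j-N}\quad(1\le j\le N).$$

Then $\eta\ge n^{-1/4}$ and $N=o(\sqrt n)$. Define

$$\rho_i=\begin{cases}n^{-1/2},&m\le i<n/2,\\ 1,&n/2\le i<n',\\ 1/\omega_j,&i=n'+j-1,\ 1\le j\le N.\end{cases}$$

*The contribution of $v$.* In these three ranges, $\rho_i\|Bp_i(B)v\|$ is at most $\|p_m(B)v\|$ times, respectively,

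$$n^{-1/2},\qquad (1-\delta n^{-1/2})^{n/2-m},\qquad (1-\delta)^{n/3}(n^216^N)^N.$$

The last quantity decays exponentially, because $N^2+N\log n=o(n)$. So for large $n$ we have $\rho_i\|Bp_i(B)v\|\le\eta$ whenever $m\le i<n$.

*The choice of $w$.* For large $n$, the disjoint intervals $G_l=[4\omega_l,8\omega_l]$ lie in $(0,\delta)$ and in the spectrum of $B$, so $E(G_l)\ne0$. Since $\sum_{i<n'}\rho_i=O(n)$, we have $1/2\le p_i\le1$ on $[0,8n^{-2}]$ for $i\le n'$. For $\lambda\in G_l$,

$$\lambda/\omega_j\ge4\quad(j\le l),\qquad \lambda/\omega_j\le8\cdot16^{l-j}\le\tfrac12\quad(j>l). \tag{21}$$

Choose $w_l$ in the range of $E(G_l)$ with $\|p_{n'+l}(B)w_l\|=\eta$, and set $w=\sum_{l=1}^Nw_l$. By (21), $\|w_l\|\le2\cdot3^{-l}\eta$. Hence $\|w\|\le\eta\le1/L$ for large $n$.

*The contribution of $w$.* For $i<n'$, we have $\rho_i\|Bp_i(B)w\|\le8n^{-2}\rho_i\eta$. For large $n$, this preserves the finitely many strict inequalities (20), and it is at most $\eta$ when $m\le i<n'$. For $i=n'+j-1$, (21) gives

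$$\rho_i\|Bp_i(B)w_l\|\le\begin{cases}2\|p_{n'+j}(B)w_l\|\le2\cdot3^{j-l}\eta,&l\ge j,\\ 8\cdot16^{l-j}\eta,&l<j.\end{cases}$$

The squares of these bounds sum to less than $5\eta^2$. By orthogonality,

$$\rho_i\|Bp_i(B)(v+w)\|\le\sqrt6\,\eta<\theta_n\le\theta_i\qquad(m\le i<n).$$

Finally, (21) gives $\prod_{j>l}(1-\lambda/\omega_j)\ge1-8/15>1/3$ on $G_l$. Thus $\|p_n(B)w\|\ge\sqrt N\eta/3\ge L$, and the claim is proved.

Start from $m=0$ and $v=0$, and apply the claim successively with $L=2,4,8,\dots$. Let $x_0$ be the sum of the resulting vectors $w$. Their spectral supports are disjoint, so the sequence $x_i=p_i(B)x_0$ is unbounded. Put $\tau_i=\rho_i\|Bx_i\|$. Passing to the limit in (20) gives $\tau_i\le\theta_i$. Unboundedness implies that every $\tau_i$ is positive and that $\sum_i\tau_i=\infty$. With these step lengths, $\{x_i\}$ is generated by the normalized method. □

**Corollary 15.** *Consider an affine problem for which $B$ is absolutely continuous and its spectrum contains $[0,\beta]$, $\beta>0$. Let $\{\theta_n\}$ be positive and nonincreasing. The normalized method converges weakly to a solution for every starting point and every nonsummable sequence $0<\tau_n\le\theta_n$ if and only if $\theta_n=O(n^{-1/4})$.*

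*Proof.* Combine Theorems 13(i) and 14. □

*Remark 16.* Corollary 15 covers the deblurring equation $Ax=f$ in $L^2(\mathbb R)$, where $A$ is convolution with a Gaussian probability density. Indeed, the Fourier transform turns $B$ into multiplication by $e^{-c\xi^2}$ for some $c>0$. For this equation, the steps $\tau_n=(n+1)^{-1/3}$ give norm convergence from every starting point. For every compact $A$ of infinite rank, the same steps give unbounded iterates from some starting point.

## 6. Application to the Split Equality Problem

Let $A_i:H_i\to H_3$ be bounded linear mappings between Hilbert spaces and let $U_i:H_i\to H_i$, $i=1,2$. The split equality problem [14] asks for

$$x\in F(U_1),\quad y\in F(U_2)\quad\text{with}\quad A_1x=A_2y. \tag{P2}$$

We use the product space formulation of [8], in which $U(x,y)=(U_1x,U_2y)$, $A(x,y)=A_1x-A_2y$, and $T=P_{\{0\}}$. The normalized method then has

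$$W(x,y)=\big(x-U_1x+A_1^*(A_1x-A_2y),\ \ y-U_2y-A_2^*(A_1x-A_2y)\big). \tag{22}$$

**Theorem 17.** *The normalized method with (22) converges weakly to a solution, for every consistent problem* (P2) *with admissible $U_1,U_2$ and every starting point, if and only if (4) holds.*

*Proof.* The inner product in Definition 2 for $U$ is the sum of the corresponding nonnegative inner products for $U_1$ and $U_2$. Hence $U$ is admissible, and Theorem 7 gives sufficiency. For necessity, let $U_1,U_2$ be the identities, let $A_2=0$, and let $A_1$ be compact of infinite rank. Then $y_n$ is constant, and Theorem 10(iv) with $f=0$ applies to $\{x_n\}$. □

## 7. Conclusions

For demicontractive mappings with the demiclosedness property, the normalized method needs no continuity. Condition (4) characterizes the step lengths that work for all such problems, and any one linear equation with a compact operator of infinite rank already requires it. For affine problems with absolutely continuous spectrum containing an interval $[0,\beta]$, the largest safe nonincreasing bound on nonsummable step lengths has order $n^{-1/4}$.

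The divergent step lengths in Theorem 14 are constructed below the given bound. We have not decided whether the particular sequences $(n+1)^{-\alpha}$, $0<\alpha<1/4$, can fail in that setting, nor whether $1/4$ is the best exponent for randomized steps.
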